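# On the Uniqueness of Average Participation for Multi-Agent Blame Attribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Average participation is a method for dividing blame among cooperating agents whose joint policy is suboptimal. Triantafyllou, Singla and Radanovic introduced it for multi-agent Markov decision processes (MMDPs) and characterized it by five properties. We give a short, self-contained proof of their theorem. The uniqueness argument takes an extremal counterexample and modifies it once, on the coalitions that omit a single agent. It uses only four of the five properties, so it also shows that relative c-participation monotonicity is redundant. The remaining four properties are independent.

> *... it is an error to believe that rigor in the proof is the enemy of simplicity.*
>
> —David Hilbert, *Mathematical Problems*.

## 1 Introduction

When a team of agents performs poorly, there are many ways to divide the blame. An axiomatic characterization helps to choose among them by identifying principles that leave only one option. Its proof should make clear what each principle contributes.

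Triantafyllou, Singla and Radanovic [1] studied this problem in sequential decision making. They observed that the Shapley value can increase the blame of an agent who improves its policy, and proposed *average participation* as an alternative. Their main result [1, Theorem 2] characterizes this method by average efficiency, symmetry, invariance and two monotonicity properties.

Both monotonicity properties compare only instances with the same *pivotal* agents, so a uniqueness proof must preserve the set of these agents. The proof in [1], the only one we know of, uses five lemmas and seven claims. For $m$ pivotal agents, it perturbs the instance, reaches the perturbed instance through a chain of $2^m-1$ auxiliary ones, and removes the perturbation. The second monotonicity property is used both along the chain and in removing the perturbation. We therefore ask: *Is there a direct argument, and does it need both monotonicity properties?* Our contributions are the following:

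- We prove the full theorem, replacing the perturbation and the chain by one modification of an extremal counterexample. The proof invokes no outside result.
- We obtain uniqueness without relative c-participation monotonicity, which strengthens the theorem.
- We show that none of the other four properties can be dropped.

### 1.1 Other Related Work

The outline of our argument comes from cooperative game theory. In Young's characterization of the Shapley value [2], some payoffs are determined by passing to a simpler game, and the rest by symmetry and efficiency. Pintér [3] organizes this reasoning by enlarging a set of symmetric players one player at a time, and we borrow that strategy. Van den Brink [4] characterizes equal division by efficiency, symmetry and coalitional monotonicity, which is c-participation monotonicity without the restriction on pivotal agents. See [5] for a recent variant. These results concern other solutions and do not have to preserve pivotal agents. Our addition is a modification that preserves both the pivotal agents and the monotonicity of the game.

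The *standard* agents in our proof are a variation on necessary players (see, e.g., [6]). The idea of splitting each coalition's worth equally among its members appears in Deegan and Packel [7]. The realization of a monotone game by a one-step MMDP is from [1], and we include its short proof.

## 2 Formal Setting

This section recalls the model and the properties of [1], in the notation of cooperative games.

### 2.1 Preliminaries

Fix the set of agents $N=\{1,\dots,n\}$, whose subsets we call coalitions. An MMDP $M$ consists of a finite state space, a finite action space for each agent, a common reward function, transition probabilities, a discount factor and an initial state distribution. Rewards and transitions depend on the state and the joint action. A joint policy $\pi=(\pi_1,\dots,\pi_n)$ gives each agent a stationary, possibly randomized, policy. Its expected discounted return is $J(\pi)$.

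In this paper, a *game* is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$ that is monotone, i.e., $v(S)\le v(T)$ for $S\subseteq T$. Agents $i,j$ are *symmetric* if $v(S\cup\{i\})=v(S\cup\{j\})$ for all $S\subseteq N\setminus\{i,j\}$. Agent $i$ is *pivotal* if $v(S\cup\{i\})\ne v(S)$ for some $S$. Let $C$ be the set of pivotal agents. Removing non-pivotal agents one at a time gives

$$v(S)=v(S\cap C)\qquad\text{for all }S\subseteq N. \tag{1}$$

### 2.2 Blame Attribution

An *instance* $x=(M,\pi^b)$ is an MMDP together with a joint behavior policy. Its game records the marginal inefficiency of each coalition:

$$v(S)=\max_{\pi_S}J(\pi_S,\pi^b_{-S})-J(\pi^b).$$

This quantity is written $\Delta_S$ in [1]. It is monotone in $S$ because additional members can keep their behavior policies. The *inefficiency* of the instance is $\Delta=v(N)$.

A *blame attribution method* $\Psi$ assigns a vector $\Psi(x)\in\mathbb R^n_{\ge0}$ to every instance $x$. We do not assume that this vector depends only on the game of $x$.

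### 2.3 Desirable Properties

Set $w=1/(2^n-1)$. The first four properties are required of every instance $x$, with game $v$, pivotal set $C$ and blame $\beta=\Psi(x)$.

- *Validity* ($\mathcal R_V$): $\sum_i\beta_i\le v(N)$.
- *Average efficiency* ($\mathcal R_{AE}$): $\sum_i\beta_i=w\sum_{S\subseteq N}v(S)$.
- *Symmetry* ($\mathcal R_S$): $\beta_i=\beta_j$ if $i$ and $j$ are symmetric.
- *Invariance* ($\mathcal R_I$): $\beta_i=0$ if $i\notin C$.

The other three are required of every two instances $x,x'$ **with the same pivotal set**. Their games are $v,v'$ and their blame vectors are $\beta,\beta'$.

- *c-Participation monotonicity* ($\mathcal R_{cParM}$): If $v(S)\ge v'(S)$ for all $S\ni i$, then $\beta_i\ge\beta'_i$.
- *Relative c-participation monotonicity* ($\mathcal R_{RcParM}$): Let $i,j$ be both pivotal or both non-pivotal. If $(v-v')(S\cup\{i\})\ge(v-v')(S\cup\{j\})$ for all $S\subseteq N\setminus\{i,j\}$, then $\beta_i-\beta'_i\ge\beta_j-\beta'_j$.
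- *c-Performance monotonicity* ($\mathcal R_{cPerM}$): If $x=(M,\pi)$ and $x'=(M,\pi')$, with $\pi_{-i}=\pi'_{-i}$ and $J(\pi)\le J(\pi')$, then $\beta_i\ge\beta'_i$.

## 3 Average Participation

For each coalition $S$, average participation splits the amount $w\,v(S)$ equally among the pivotal members of $S$. That is, $\beta=\Psi_{AP}(x)$ is given by

$$\beta_i=w\sum_{S\ni i}\frac{v(S)}{|S\cap C|}\quad\text{for }i\in C,\qquad\qquad\beta_i=0\quad\text{for }i\notin C. \tag{2}$$

**Theorem 1.** *$\Psi_{AP}$ satisfies all seven properties of Section 2.3. It is the only blame attribution method that satisfies $\mathcal R_{AE}$, $\mathcal R_S$, $\mathcal R_I$ and $\mathcal R_{cParM}$.*

This contains [1, Theorem 2], whose uniqueness statement also assumes $\mathcal R_{RcParM}$. The proof is in Appendix B, and its idea is as follows.

By $\mathcal R_{cParM}$, we can overwrite the values of all coalitions that omit agent $i$ without changing the blame of $i$, provided the result is a game with the same pivotal set. If we always overwrite with the same symmetric values, the agents treated in this way become symmetric to one another. Overwriting with zeros can fail: if $v(S)=1$ for every nonempty $S$, it leaves $i$ as the only pivotal agent. The remedy is to give the value $\Delta/2$ to coalitions that omit $i$ but contain all other pivotal agents.

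No further property can be removed from the characterization, as we show in Appendix C.

**Proposition 1.** *For $n\ge2$, none of $\mathcal R_{AE}$, $\mathcal R_S$, $\mathcal R_I$ and $\mathcal R_{cParM}$ follows from the other three.*

## 4 Conclusion

Average participation is determined by four independent properties, and one modification of a game suffices to prove it. Relative c-participation monotonicity follows from these four, so it needs no separate justification. As in [1], the proof uses the fact that a method is defined on the one-step MMDPs that realize arbitrary games. It would be interesting to know which narrower classes of environments admit the same characterization.

## A List of Appendices

- Appendix B proves Theorem 1.
- Appendix C proves Proposition 1, which is not needed for the theorem.

## B Proof of Theorem 1

We first record that every game can occur. The construction is that of [1, Lemma 4].

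**Lemma 1.** *Every game $u$ is the game of some instance.*

*Proof.* In the initial state, each agent picks $a_i\in\{0,1\}$ and the reward is $u(\{i:a_i=1\})$. The process then enters an absorbing state with zero reward. Under the behavior policy every agent picks $0$, so the return is $0$. A deviating coalition $S$ can obtain only the rewards $u(T)$ with $T\subseteq S$. The largest of these is $u(S)$, which it obtains when all its members pick $1$. ∎

The first part of the proof verifies the seven properties, and the second establishes uniqueness.

### First Part

- **$\mathcal R_I$ and $\mathcal R_{cParM}$.** Invariance is part of (2). For fixed $C$, formula (2) expresses $\beta_i$ as a fixed nonnegative combination of the values $v(S)$ with $S\ni i$. This gives $\mathcal R_{cParM}$.

- **$\mathcal R_{AE}$ and $\mathcal R_V$.** A coalition $S$ that meets $C$ contributes exactly $w\,v(S)$ to the total blame. Every other coalition has $v(S)=0$ by (1). The total is thus $w\sum_Sv(S)$. This is the average of $v$ over the nonempty coalitions, so it is at most $v(N)$.

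- **$\mathcal R_S$ and $\mathcal R_{RcParM}$.** Exchanging two symmetric agents leaves $v$ unchanged, so both or neither are pivotal. For two non-pivotal agents, both properties hold because their blame is zero. For distinct $i,j\in C$, the coalitions containing both agents cancel in (2), leaving
$$\beta_i-\beta_j=w\sum_{S\subseteq N\setminus\{i,j\}}\frac{v(S\cup\{i\})-v(S\cup\{j\})}{|S\cap C|+1}. \tag{3}$$
This gives $\mathcal R_S$. Subtracting the same identity for $v'$ gives $\mathcal R_{RcParM}$.

- **$\mathcal R_{cPerM}$.** If $i\in S$, the best return that $S$ can achieve does not depend on the behavior policy of $i$. Hence $v(S)-v'(S)=J(\pi')-J(\pi)\ge0$ for all $S\ni i$, and $\mathcal R_{cParM}$ applies.

### Second Part

Let $\Psi$ satisfy $\mathcal R_{AE}$, $\mathcal R_S$, $\mathcal R_I$ and $\mathcal R_{cParM}$, and put $d=\Psi-\Psi_{AP}$. Since both methods have these properties:

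- **(a)** The entries of $d(x)$ sum to zero and vanish at non-pivotal agents.
- **(b)** Symmetric agents have equal entries in $d(x)$.
- **(c)** $d_i(x)=d_i(x')$ if $x,x'$ have the same pivotal set and their games agree on all $S\ni i$. (Apply $\mathcal R_{cParM}$ in both directions.)

Suppose that $d$ is nonzero at some instance, with pivotal set $C$ and inefficiency $\Delta$. By (a), $|C|\ge2$. In particular, the game is not identically zero, so $\Delta>0$. Define

$$b(S)=\begin{cases}\Delta/2&\text{if }|C\setminus S|\le1,\\0&\text{otherwise.}\end{cases}$$

This function is monotone, and $b(\emptyset)=0$ because $|C|\ge2$. Call an agent $i\in C$ *standard* in a game $v$ if $v(S)=b(S)$ for all $S\not\ni i$. Among the instances $x$ with pivotal set $C$, inefficiency $\Delta$ and $d(x)\ne0$, choose one whose game $v$ has the most standard agents.

Any two standard agents $j\ne k$ are symmetric, since for $S\subseteq N\setminus\{j,k\}$,

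$$v(S\cup\{j\})=b(S\cup\{j\})=b(S\cup\{k\})=v(S\cup\{k\}).$$

If $d(x)$ vanished outside the standard agents, its entries at those agents would be equal by (b) and sum to zero by (a), giving $d(x)=0$. So some non-standard agent $i\in C$ has $d_i(x)\ne0$. Set

$$u(S)=\begin{cases}v(S)&\text{if }i\in S,\\b(S)&\text{if }i\notin S.\end{cases}$$

*The function $u$ is a game.* We have $u(\emptyset)=0$. Since $v$ and $b$ are monotone, it remains to check that $b(S)\le v(S\cup\{i\})$ for $S\not\ni i$. This is clear if $b(S)=0$. Otherwise $S\cup\{i\}\supseteq C$, and (1) gives $v(S\cup\{i\})=\Delta>b(S)$.

*Its pivotal set is $C$.* The value $u(S)$ depends only on $S\cap C$, so no agent outside $C$ is pivotal. For each $j\in C\setminus\{i\}$, the values

$$u(C)=\Delta,\qquad u(C\setminus\{i\})=\Delta/2,\qquad u(C\setminus\{i,j\})=0$$

show that both $i$ and $j$ are pivotal.

By Lemma 1, $u$ is the game of an instance $x'$. This instance has pivotal set $C$ and inefficiency $\Delta$, and (c) gives $d_i(x')=d_i(x)\ne0$. Every agent that is standard in $v$ remains standard in $u$, because we only replaced values of $v$ by those of $b$. Agent $i$ is now standard as well, which contradicts the choice of $x$. Hence $\Psi=\Psi_{AP}$. ∎

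## C Proof of Proposition 1

For each of the four properties, we give a method that violates it and satisfies the other three. The satisfied properties follow directly from the definitions, as in the first part of Appendix B. All four methods assign zero blame when $C=\emptyset$.

- **$\mathcal R_{AE}$.** Assign zero blame to every agent. Average efficiency fails on every nonzero game.
- **$\mathcal R_S$.** For each $S$ that meets $C$, give all of $w\,v(S)$ to the lowest-indexed member of $S\cap C$. Symmetry fails on $v(S)=\mathbf 1[S=N]$.
- **$\mathcal R_I$.** For each nonempty $S$, split $w\,v(S)$ equally among all members of $S$. Invariance fails on $v(S)=\mathbf 1[1\in S]$.
- **$\mathcal R_{cParM}$.** Split the total $w\sum_Sv(S)$ equally among the agents of $C$. In the game $v(S)=\mathbf 1[1\in S]+\mathbf 1[S=N]$, all agents are pivotal and so receive equal blame, whereas (3) gives $\beta_1>\beta_2$ under $\Psi_{AP}$. The method therefore differs from $\Psi_{AP}$, and by Theorem 1 it violates $\mathcal R_{cParM}$. ∎
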